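# COMPACTNESS IN S-STRICTLY QUASICONCAVE VECTOR MAXIMISATION IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

In this paper, we determine how far compactness can be relaxed, in Banach spaces, in the closedness and connectedness theorems of Dong, Gong, Wang and Coladas. Let $A$ be a closed convex subset of a Banach space and let $Y$ be a Banach lattice whose cone has a nonempty interior, both of dimension at least two. We prove that every continuous S-strictly quasiconcave function $f:A\to Y$ has a norm connected efficient solution set if and only if either $A$ is compact, or $A$ is weakly compact and $Y$ is finite dimensional. The efficient point set is closed for every such $f$ if and only if $A$ is weakly compact. When $A$ is bounded, separable and not compact, and $Y=\ell^\infty$, the efficient point set can be homeomorphic to the irrationals, and the spaces which occur as its components are exactly the nonempty connected Polish spaces.

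## 1. Introduction

Theorems on the connectedness of efficient sets in quasiconcave vector optimisation usually assume that the feasible set or the level sets are compact (see [3, 8, 9]). In an infinite dimensional Banach space this is a severe restriction, since it excludes every ball.

Benson and Sun [4] studied the closedness of efficient sets for quasiconcave functions with a lower semicontinuous level set mapping. Dong, Gong, Wang and Coladas [6] called these functions S-strictly quasiconcave and carried the theory to infinite dimensions. Their Theorems 4.1 and 4.2 concern a continuous function of this kind from a compact convex set to a topological vector lattice. They state that the efficient sets are closed, and that the efficient solution set is connected if the ordering cone has a nonempty interior.

It is natural to ask whether weak compactness is enough. Daniilidis, De Bernardi and Miglierina [5] found a weakly compact convex subset of $\ell^2$ with an isolated maximal point, and this is the closest earlier example that we know. Its objective is linear, but its feasible set is specially designed and its cone $\ell^2_+$ has an empty interior. So it does not decide the question under the hypotheses of [6].

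In this paper, we keep all the other hypotheses of [6] and let the feasible set $A$ be any closed convex subset of a Banach space, with the norm topology. The objective space is any Banach lattice $Y$ whose cone has a nonempty interior. When $A$ and $Y$ have dimension at least two, we find all pairs $(A,Y)$ for which each conclusion holds (Theorem 4.2). If $Y$ is finite dimensional, the exact condition for connectedness is weak compactness. If $Y$ is infinite dimensional, the connectedness theorem extends to no noncompact $A$ at all.

We also measure the failure. On every bounded separable noncompact $A$, including the unit ball of $\ell^2$, we construct $\ell^\infty$-valued problems whose efficient point set is totally disconnected, or has a prescribed connected Polish space as a component (Theorem 3.2).

Our simplest example on a weakly compact set has a closed ray and one further point as its efficient point set. The use of a closed ray to show that compactness is necessary goes back to Klee's work on the fixed point property [12]. The main difficulty here is to keep the level set mapping lower semicontinuous when infinitely many levels move at once.

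## 2. Definitions and Lemmas

Throughout, $A$ is a nonempty closed convex subset of a real Banach space $X$. Topological terms refer to norms unless the weak topology is named. We write $a^+=\max\{a,0\}$.

The objective space $Y$ is a Banach lattice whose positive cone $C$ has a nonempty interior. An interior point of $C$ is an order unit which defines an equivalent norm. By Kakutani's theorem [10], we may therefore take $Y=C(L)$, with $L$ compact Hausdorff, the pointwise order and the supremum norm. Examples are $R^p$, $C[0,1]$ and $\ell^\infty$.

For $f:A\to Y$, the efficient point set and the efficient solution set are
$$E(f(A),C)=\{y\in f(A):(y+C)\cap f(A)=\{y\}\},\qquad E(A,f,C)=f^{-1}\big(E(f(A),C)\big).$$
Put $M(y)=\{x\in A:f(x)\geqslant y\}$ and $G=\{y\in Y:M(y)\neq\emptyset\}$.

**Definition 2.1.** (See [4, 6].) The function $f$ is *S-strictly quasiconcave* if every $M(y)$ is convex and $M$ is lower semicontinuous on $G$. The latter means that, whenever $y_j\to y$ in $G$ and $x\in M(y)$, there are $x_j\in M(y_j)$ with $x_j\to x$.

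As in [6], a real-valued function $h$ is *strictly quasiconcave* if $h>\min\{h(x_1),h(x_2)\}$ on the open segment between $x_1$ and $x_2$ whenever $h(x_1)\ne h(x_2)$.

**Lemma 2.1.** *Let $f$ be continuous and S-strictly quasiconcave. Then $E(A,f,C)$ is closed, and $f$ is an open map from it onto $E(f(A),C)$ with convex fibres. In particular, one of these sets is connected if and only if the other is.*

PROOF: If $y$ is an efficient point, then $M(y)=f^{-1}(y)$. Hence the fibres are convex, and lower semicontinuity says that the map is open. A continuous open surjection with connected fibres preserves connectedness in both directions.

For closedness we argue as in [6, Theorem 4.1]. Let efficient solutions $x_j$ converge to $x$, and let $x'\in M(f(x))$. Choose $x_j'\in M(f(x_j))$ with $x_j'\to x'$. Then $f(x_j')=f(x_j)$, so $f(x')=f(x)$. ∎

The next lemma supplies coordinates on a noncompact set.

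**Lemma 2.2.** *Let $A$ be bounded and not compact, and let $\sigma_1,\sigma_2,\dots$ be positive numbers. Suppose either that $A$ is separable, or that $A$ is weakly compact and $\inf\sigma_n>0$. After a translation of $A$, we have $0\in A$, and there are points $a_n\in A$ and a bounded sequence $\phi_n\in X^*$ such that*

(a) *$\phi_n(a_n)=1$, and $\phi_n(a_m)=0$ for $m\neq n$;*

(b) *$\phi_n(x)\to0$ for every $x\in A$;*

(c) *given $x\in A$ and $\lambda>0$, for every sufficiently large $N$ there is $d\in A$ with*
$$\|d-x\|\leqslant\lambda,\qquad |\phi_n(d)-\phi_n(x)|\leqslant\lambda\sigma_n\ \ (n\leqslant N),\qquad |\phi_n(d)|\leqslant\lambda\sigma_n\ \ (n>N).$$

PROOF: We use the Kadec–Pełczyński theorem [1, Theorem 1.5.6]. It says that a bounded set at positive distance from $0$ contains a basic sequence, unless its weak closure is weakly compact and omits $0$.

If $A$ is weakly compact, the Eberlein–Šmulian theorem gives a weakly convergent sequence in $A$ with no norm convergent subsequence. Translate its limit to $0$. Otherwise, take a sequence in $A$ with no weakly convergent subsequence, and translate any point of $A$ to $0$. In both cases a tail of the sequence contains a basic sequence $(e_m)$ bounded away from $0$. Its coefficient functionals extend to $\psi_m\in X^*$ with $B=\sup\|\psi_m\|<\infty$.

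Suppose first that $A$ is weakly compact and $\inf\sigma_n>0$. The dual ball of a Banach space generated by a weakly compact set is weak* sequentially compact [2]. Passing to a subsequence, we may thus assume that $(\psi_m)$ converges pointwise on $A$. Take $a_n=e_{2n}$, $\phi_n=\psi_{2n}-\psi_{2n+1}$ and $d=x$.

Now suppose that $A$ is separable. We claim that, for every finite $D\subset A$ and every $p$, there are $m>p$ and $\phi\in\operatorname{span}\{\psi_i:i>p\}$ with
$$\phi(e_m)=1,\qquad \phi|_D=0,\qquad \|\phi\|\leqslant3B. \tag{1}$$
Indeed, the restrictions $\psi_i|_D$, $i>p$, form a bounded sequence in a finite dimensional space. Choose $q$ such that those with $p<i\leqslant q$ span the others. There are $m'>m>q$ for which $(\psi_m-\psi_{m'})|_D$ is as small as we please. We may therefore arrange that it equals $\chi|_D$ for some $\chi\in\operatorname{span}\{\psi_{p+1},\dots,\psi_q\}$ with $\|\chi\|\leqslant B$. Then $\phi=\psi_m-\psi_{m'}-\chi$ satisfies (1).

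Let $U_1,U_2,\dots$ be a base for $A$ and put $D_0=\{0\}$. At stage $N$, apply (1) to $D_{N-1}$, with $p$ larger than all indices used before, and set $\phi_N=\phi$ and $a_N=e_m$. This ensures (a).

The image of $A$ under $(\phi_1,\dots,\phi_N)$ is totally bounded. So we can enlarge $D_{N-1}$ to a finite set $D_N\subset A$ such that, whenever $l\leqslant N$ and $x\in U_l$, some $d\in D_N\cap U_l$ satisfies
$$|\phi_n(d)-\phi_n(x)|\leqslant\sigma_n/N\qquad(n\leqslant N).$$
All later functionals vanish at $d$. Taking $U_l\ni x$ of diameter at most $\lambda$ and $N\geqslant\max\{l,1/\lambda\}$, we obtain (c). We also obtain $|\phi_n(x)|\leqslant3B\lambda$ for $n>N$, which proves (b). ∎

We also need a form of Whitney's covering lemma [13].

**Lemma 2.3.** *Give $R^m$ the maximum norm. Let $K$ be a nonempty closed subset of a compact set $W\subset R^m$, let $h>0$, and put $r(t)=\frac14\min\{h,\operatorname{dist}(t,K)\}$. There is a countable set $Z\subset W\setminus K$ such that*

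(a) *the closed balls with centres $c\in Z$ and radii $r(c)/2$ cover $W\setminus K$;*

(b) *the closed balls with centres $c\in Z$ and radii $2r(c)$ miss $K$, form a locally finite family on $W\setminus K$, and cover no point more than $25^m$ times.*

PROOF: Take $Z\subset W\setminus K$ maximal subject to $\|c-c'\|\geqslant\frac12\min\{r(c),r(c')\}$ for distinct $c,c'\in Z$. Maximality gives (a). Since $W$ is compact, for each $\varepsilon>0$ only finitely many $c\in Z$ have $r(c)\geqslant\varepsilon$.

The function $r$ is $\frac14$-Lipschitz. Hence $\|t-c\|\leqslant2r(c)$ implies $\frac23r(t)\leqslant r(c)\leqslant2r(t)$. This gives the first two assertions of (b). For fixed $t$, the centres in question lie in a cube of side $8r(t)$ and are at least $r(t)/3$ apart. There are at most $25^m$ of them. ∎

## 3. Construction of Disconnected Efficient Sets

Let $I$ be $\{1,\dots,p\}$ or the set of all positive integers. Put
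$$\varepsilon_i=2^{-i}/12,\qquad Q=\prod_{i\in I}[\varepsilon_i,2\varepsilon_i].$$
The supremum norm induces the product topology on $Q$. A *cylinder* is a nonempty closed subset of $Q$ in which membership depends on only finitely many coordinates.

Let $\mathcal K=(K_1,K_2,\dots)$ be a finite or infinite sequence of cylinders. We write $Q[\mathcal K]$ for $Q$ with the topology generated by its open sets and the sets $K_\nu$. Thus each $K_\nu$ becomes both open and closed. The space $Q[\mathcal K]$ is Polish [11, Lemmas 13.2 and 13.3].

**Theorem 3.1.** *Let $A$ be bounded and not compact. Suppose either that $A$ is separable, or that $A$ is weakly compact and $I$ and $\mathcal K$ are finite. Then there are a countable set $\Sigma$ and a continuous S-strictly quasiconcave function $f:A\to\ell^\infty(\Sigma)$ such that $E(f(A),C)$ is homeomorphic to $Q[\mathcal K]$. Moreover, every coordinate of $f$ is strictly quasiconcave, and every value of $f$ lies below an efficient point.*

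PROOF: *Step 1. The function.* Suppose that $K_\nu$ depends on the first $m(\nu)$ coordinates. Apply Lemma 2.3 to the projections of $K_\nu$ and $Q$ onto these coordinates, with
$$h=h(\nu)=2^{-\nu}25^{-m(\nu)}/8.$$
Index the resulting centres by a set $J_\nu$. We take the sets $J_\nu$ disjoint from each other and from $I$, and let $J$ be their union.

For $k\in J_\nu$, let $c_k$ be the centre, $r_k=r(c_k)$ and $h_k=h(\nu)$. Then $0<r_k\leqslant h_k$. For $t\in R^I$, define
$$\rho_k(t)=\max_{i\leqslant m(\nu)}|t_i-c_{k,i}|,\qquad \gamma_k(t)=h_k\big(1-\rho_k(t)/r_k\big).$$
Each $\gamma_k$ is concave and at most $h_k$. For $t\in Q$, let
$$J(t)=\{k\in J:\gamma_k(t)\geqslant-h_k\}.$$
By Lemma 2.3(b), this set has at most $25^{m(\nu)}$ members in $J_\nu$. Hence
$$\sum_{k\in J(t)}h_k\leqslant\frac18,\qquad \lim_{\delta\downarrow0}\ \sup_{t\in Q}\sum_{k\in J(t)}\min\{h_k,\delta\}=0. \tag{2}$$

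Enumerate $I\cup J$ and apply Lemma 2.2, with $\sigma_i=\varepsilon_i/2$ for $i\in I$ and $\sigma_k=h_k/2$ for $k\in J$. If $I$ and $\mathcal K$ are finite, these numbers have a positive infimum, so the lemma applies under either hypothesis. (If $I\cup J$ is finite, use only finitely many of its terms.)

Write $\xi(x)=(\phi_i(x))_{i\in I}$. Let $\omega_k(s)=s$ for $s\geqslant0$ and $\omega_k(s)=(r_k/h_k)s$ for $s<0$. The coordinates of $f$ are
$$u_i(x)=-|\phi_i(x)-\varepsilon_i|,\qquad v_i(x)=-|\phi_i(x)-2\varepsilon_i|\qquad(i\in I),$$
$$g_k(x)=\omega_k\big(\min\{\phi_k(x),\gamma_k(\xi(x))\}\big)\qquad(k\in J).$$
Each is a strictly increasing continuous transform of a continuous concave function. So each is strictly quasiconcave, and every $M(y)$ is convex.

*Step 2. Continuity.* We have
$$g_k=\min\big\{0,\ (r_k/h_k)\phi_k,\ r_k-\rho_k\circ\xi\big\}+g_k^+,\qquad 0\leqslant g_k^+\leqslant|\phi_k|. \tag{3}$$
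The functions $u_i$, $v_i$ and the minima in (3) are uniformly bounded on $A$ and have a common Lipschitz constant.

Let $x\in A$ and $\varepsilon>0$. By Lemma 2.2(b) and the boundedness of $(\phi_k)$, there is a neighbourhood of $x$ on which all but finitely many $g_k^+$ are less than $\varepsilon$. The remaining ones are continuous. Thus $f$ takes values in $\ell^\infty(\Sigma)$, where $\Sigma$ indexes its coordinates, and $f$ is continuous.

*Step 3. The efficient points.* For $t\in Q$, let $\Phi(t)$ have the coordinates
$$\varepsilon_i-t_i,\qquad t_i-2\varepsilon_i,\qquad \omega_k(\gamma_k(t)).$$
The point $\sum_{i\in I}t_ia_i+\sum_{k\in J}\gamma_k(t)^+a_k$ belongs to $A$, because $0\in A$ and the coefficients are nonnegative with sum at most $\frac16+\frac18$. Its image under $f$ is $\Phi(t)$.

Given $x\in A$, let $t_i$ be the point of $[\varepsilon_i,2\varepsilon_i]$ nearest to $\phi_i(x)$. The coordinates of all centres lie in these intervals, so $\rho_k(t)\leqslant\rho_k(\xi(x))$ for every $k$. The same reasoning applies to $u_i$ and $v_i$. Therefore $f(x)\leqslant\Phi(t)$.

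The first two groups of coordinates show that distinct points of $Q$ have incomparable images under $\Phi$. It follows that $E(f(A),C)=\Phi(Q)$.

We next identify the topology. Clearly $\|\Phi(t)-\Phi(t')\|\geqslant\|t-t'\|$. If $t\in K_\nu$ and $t'\notin K_\nu$, Lemma 2.3 gives $k\in J_\nu$ with $\gamma_k(t')\geqslant h(\nu)/2$ and $\gamma_k(t)<0$. Then $\|\Phi(t)-\Phi(t')\|\geqslant h(\nu)/2$. Hence $\Phi^{-1}$ is continuous into $Q[\mathcal K]$.

Conversely,
$$\omega_k(\gamma_k(t))=\min\{0,r_k-\rho_k(t)\}+\gamma_k(t)^+,$$
and the first term is 1-Lipschitz. For fixed $\nu$, the map $t\mapsto(\gamma_k(t)^+)_{k\in J_\nu}$ vanishes on $K_\nu$ and is continuous on $Q\setminus K_\nu$, by Lemma 2.3(b). So it is continuous on $Q[\mathcal K]$. Its norm is at most $h(\nu)\leqslant 2^{-\nu}$, so these maps together are continuous in the supremum norm. Thus $\Phi$ is a homeomorphism from $Q[\mathcal K]$ onto $E(f(A),C)$.

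*Step 4. The level sets.* For $y\in\ell^\infty(\Sigma)$, let $y_k$ be the coordinate corresponding to $g_k$, and put $s_k(y)=\omega_k^{-1}(y_k)$. Then $g_k(x)\geqslant y_k$ if and only if
$$\phi_k(x)\geqslant s_k(y)\qquad\text{and}\qquad \rho_k(\xi(x))\leqslant r_k-(r_k/h_k)s_k(y).$$
The choice of $\omega_k$ makes the last bound a 1-Lipschitz function of $y$.

Thus every condition on $\xi(x)$, including those from $u_i$ and $v_i$, places certain coordinates between bounds which are 1-Lipschitz in $y$. For each $i$, take the supremum $\alpha_i(y)$ of the lower bounds and the infimum $\beta_i(y)$ of the upper bounds. These functions are finite and 1-Lipschitz, and
$$M(y)=\{x\in A:\ \alpha_i(y)\leqslant\phi_i(x)\leqslant\beta_i(y)\ (i\in I),\ \ \phi_k(x)\geqslant s_k(y)\ (k\in J)\}. \tag{4}$$
In the same way, $y\leqslant\Phi(t)$ implies
$$\alpha_i(y)\leqslant t_i\leqslant\beta_i(y)\quad(i\in I),\qquad s_k(y)\leqslant\gamma_k(t)\quad(k\in J). \tag{5}$$

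*Step 5. Lower semicontinuity.* Fix $x\in M(y)$ and $0<\lambda<1$. Choose $\delta>0$ for which the supremum in (2) is at most $\lambda/4$. Take $N$ and $d$ as in Lemma 2.2(c), and let $H$ consist of the first $N$ members of $I\cup J$. We take $N$ so large that
$$\sum_{i\in I\setminus H}3\varepsilon_i\leqslant\lambda/4,\qquad |\phi_k(x)|\leqslant\delta/2\quad(k\in J\setminus H). \tag{6}$$

Since $H$ is finite, every $y'\in G$ sufficiently close to $y$ satisfies $\|y'-y\|\leqslant\delta/2$ and
$$\|y'-y\|\leqslant\lambda\varepsilon_i/2\quad(i\in I\cap H),\qquad |s_k(y')-s_k(y)|\leqslant\lambda h_k/2\quad(k\in J\cap H). \tag{7}$$
Fix such a $y'$. By Step 3, there is $t\in Q$ with $y'\leqslant\Phi(t)$, so (5) holds for $y'$. We shall find a point of $M(y')$ of the form
$$x'=(1-\lambda)d+\sum_{n\in I\cup J}w_na_n.$$

For $i\in I\cap H$, let $p_i$ be the point of $[\alpha_i(y'),\beta_i(y')]$ nearest to $\phi_i(x)$. Then $|p_i-\phi_i(x)|\leqslant\|y'-y\|$, and so $|p_i-\phi_i(d)|\leqslant\lambda\varepsilon_i$. Define
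$$\begin{aligned}
w_i&=\lambda t_i+(1-\lambda)(p_i-\phi_i(d)) &&(i\in I\cap H),\\
w_i&=t_i-(1-\lambda)\phi_i(d) &&(i\in I\setminus H),\\
w_k&=2\lambda h_k+\min\{h_k,\delta\} &&(k\in J(t)),\\
w_k&=0 &&(k\in J\setminus J(t)).
\end{aligned}$$
The weights in the first line lie in $[0,3\lambda\varepsilon_i]$, and those in the second lie in $[0,3\varepsilon_i]$. By (2), (6) and the choice of $\delta$, the sum of all the weights is at most $\lambda$. Hence $x'\in A$ and
$$\|x'-x\|\leqslant\lambda\Big(1+2\sup_{a\in A}\|a\|\Big). \tag{8}$$

It remains to check the conditions in (4). For $i\in I$, the number $\phi_i(x')$ is $(1-\lambda)p_i+\lambda t_i$ or $t_i$. In both cases it lies in $[\alpha_i(y'),\beta_i(y')]$.

For $k\in J$, write $s_k'=s_k(y')$. There are three cases.

(i) Let $k\in H$. By (7) and the choice of $d$, we have $\phi_k(d)\geqslant s_k'-\lambda h_k$. Whether or not $k\in J(t)$, we also have $w_k\geqslant\lambda(\gamma_k(t)+h_k)\geqslant\lambda(s_k'+h_k)$. Therefore
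$$\phi_k(x')\geqslant(1-\lambda)s_k'-\lambda h_k+\lambda(s_k'+h_k)=s_k'.$$

(ii) Let $k\notin H$ and $k\notin J(t)$. Then $\phi_k(x')\geqslant-\lambda h_k>\gamma_k(t)\geqslant s_k'$.

(iii) Let $k\notin H$ and $k\in J(t)$. By (3) and (6), $y_k'\leqslant g_k(x)+\delta/2\leqslant\delta$, so $s_k'\leqslant\delta$. Also $s_k'\leqslant\gamma_k(t)\leqslant h_k$. Therefore
$$\phi_k(x')\geqslant w_k-\lambda h_k\geqslant\min\{h_k,\delta\}\geqslant s_k'.$$

Thus $x'\in M(y')$. Since $\lambda$ was arbitrary, (8) proves that $M$ is lower semicontinuous on $G$. ∎

**Theorem 3.2.** *Let $A$ be bounded, separable and not compact, and consider continuous S-strictly quasiconcave functions $f:A\to\ell^\infty$.*

(i) *For some such $f$, the set $E(f(A),C)$ is homeomorphic to the irrationals.*

(ii) *For every Polish space $P$, there is such an $f$ for which $E(f(A),C)$ contains a closed copy of $P$, and each point outside this copy is a component.*

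(iii) *A nonempty space is homeomorphic to a component of $E(f(A),C)$ for some such $f$ if and only if it is connected and Polish.*

PROOF: (i) Take $I=\{1\}$, and let $\mathcal K$ list the intervals $[\varepsilon_1,q]$ with $q\in(\varepsilon_1,2\varepsilon_1]$ rational. These intervals and their differences $(q,q']$ form a base of open and closed sets for $Q[\mathcal K]$. Every nonempty open set contains some $(q,q']$ with $q<q'$, and this set is closed but not compact.

Thus $Q[\mathcal K]$ is a nonempty zero-dimensional Polish space in which compact sets have empty interior. By the Alexandrov–Urysohn theorem [11, Theorem 7.7], these properties characterise the irrationals. Now apply Theorem 3.1.

(ii) Take $I$ infinite. Every Polish space embeds as a closed subset of a countable product of lines [11, Theorem 4.17]. So we may regard $P$ as a relatively closed subset of $\prod_i(\varepsilon_i,2\varepsilon_i)$. Let $\mathcal K$ list the cylinders which miss $P$ and are obtained by confining finitely many coordinates to closed intervals with rational endpoints. Degenerate intervals are allowed.

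A point $t\in Q\setminus P$ either has a coordinate $t_i\in\{\varepsilon_i,2\varepsilon_i\}$ or has a neighbourhood missing $P$. In both cases it lies in a member of $\mathcal K$. By shrinking that member, we can exclude any given $t'\neq t$. Hence $\{t\}$ is a component of $Q[\mathcal K]$.

The set $P$ is the complement of the union of $\mathcal K$. It is therefore closed in $Q[\mathcal K]$, and its topology is unchanged. Again apply Theorem 3.1.

(iii) Sufficiency follows from (ii). For necessity, Lemma 2.1 shows that $E(f(A),C)$ is a separable metrisable space which is a continuous open image of a Polish space. Such a space is Polish by Sierpiński's theorem [11, Theorem 8.19]. Its components are closed in it, so they are Polish too. ∎

**Remark 3.1.** The functions constructed above have strictly quasiconcave coordinates, so they are also C-strictly quasiconcave in the sense of [6, Definition 2.4]. Their efficient solution sets are closed. Hence compactness cannot be replaced by weak compactness in the theorem of Fu and Zhou [8], as stated in [6, Lemma 4.1], either.

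Without weak compactness, two concave criteria are enough.

**Theorem 3.3.** *Suppose that $\dim A\geqslant2$ and that $A$ is not weakly compact. There is a concave, Lipschitz, S-strictly quasiconcave function $f:A\to R^2$ whose efficient point set is an arc with one interior point removed.*

PROOF: First we find a continuous affine function $\ell$ and points $p_\pm\in A$ with $\ell(p_\pm)=\pm2$, such that $A_0=A\cap\ell^{-1}(0)$ is not weakly compact.

Choose a continuous affine map $\Lambda:X\to R^2$ with $0\in\operatorname{int}\Lambda(A)$. The function $\ell$ will be the composition of $\Lambda$ with a nonzero linear form. If $A$ is bounded, take any such form and a sequence $x_j\in A$ with no weakly convergent subsequence. If $A$ is unbounded, take $x_j\in A$ such that $\|x_j\|\to\infty$ and $\Lambda(x_j)/\|x_j\|$ converges. In this case choose a form vanishing at the limit, so that $\ell(x_j)=o(\|x_j\|)$.

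After passing to a subsequence and multiplying $\ell$ by a nonzero constant, we may assume that $\ell(x_j)\geqslant0$ and that the points $p_\pm$ exist. The points
$$p_-+\frac{2}{2+\ell(x_j)}(x_j-p_-)$$
lie in $A_0$. In the bounded case they have no weakly convergent subsequence, and in the unbounded case their norms tend to infinity. So $A_0$ is not weakly compact.

By Šmulian's theorem [7, Theorem V.6.2], a closed convex set which is not weakly compact contains a decreasing sequence of nonempty closed convex sets with empty intersection. Take such sets $B_k\subset A_0$ and points $b_k\in B_k$, and put
$$\psi(x)=-\eta\sum_{k=1}^\infty\frac{2^{-k}\operatorname{dist}(x,B_k)}{1+\max_{m\leqslant k}\|b_m\|}.$$
Here $\eta>0$ is so small that $\psi(p_\pm)\geqslant-1$. The function $\psi$ is concave, Lipschitz and negative, and $\psi(b_m)\to0$.

For $0<|t|\leqslant1$, let $z_t=(|t|/2)p_\pm+(1-|t|/2)b_m$, where the sign is that of $t$. Taking $m$ large, we have
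$$\ell(z_t)=t,\qquad \psi(z_t)>-|t|. \tag{9}$$

Let $q(t)=2t-|t|$ and $\Gamma(t)=(q(t),q(-t))$. Define
$$f_1=\min\{1,\ q(\ell),\ \psi+2\ell\},\qquad f_2=\min\{1,\ q(-\ell),\ \psi-2\ell\}.$$
These functions are concave and Lipschitz, and $f(z_t)=\Gamma(t)$ by (9).

If $\ell(x)\ne0$, then $f(x)\leqslant\Gamma(t)$, where $t$ is the point of $[-1,1]$ nearest to $\ell(x)$. If $\ell(x)=0$, both coordinates of $f(x)$ are negative, so $f(x)\leqslant\Gamma(t)$ for small $t\neq0$. Since $q$ is strictly increasing, distinct points $\Gamma(t)$ are incomparable. Hence
$$E(f(A),C)=\{\Gamma(t):0<|t|\leqslant1\}.$$

Finally, we check lower semicontinuity. For $y\in G$, the set $M(y)$ is given by
$$q^{-1}(y_1)\leqslant\ell\leqslant-q^{-1}(y_2),\qquad \psi+2\ell\geqslant y_1,\qquad \psi-2\ell\geqslant y_2. \tag{10}$$
Choose $0<|t|\leqslant1$ with $y\leqslant\Gamma(t)$. The interval for $\ell$ in (10) contains $t$, and $z_t\in M(y)$ satisfies the last two inequalities strictly. By concavity, the points satisfying them strictly are dense in $M(y)$. It is enough to approximate such a point $x$.

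Let $y'\in G$ be near $y$. The interval for $y'$ meets $[-1,1]$ and is within $\|y'-y\|$ of $\ell(x)$. If $\ell(x)$ lies to its left, move $x$ towards $p_+$ until $\ell$ reaches the interval. As $\ell(x)<1$ in this case, we move a fraction at most $\|y'-y\|$ of the way. If $\ell(x)$ lies to its right, use $p_-$, and otherwise keep $x$. The resulting point tends to $x$ as $y'\to y$, and eventually satisfies the other two inequalities for $y'$. ∎

## 4. Closedness and Connectedness

We first show what remains true on a weakly compact set. For $f:A\to C(L)$ and $s\in L$, write $f_s(x)=f(x)(s)$.

**Theorem 4.1.** *Let $A$ be weakly compact and let $f:A\to Y=C(L)$ be continuous and S-strictly quasiconcave. Then*

(i) *$E(f(A),C)$ is nonempty and closed;*

(ii) *$E(f(A),C)$ and $E(A,f,C)$ are connected if $A$ is compact or $\dim Y<\infty$;*

(iii) *every $f_s$ maps $E(A,f,C)$ onto an interval.*

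PROOF: The sets $M(y)$ are closed and convex, hence weakly compact. By the finite intersection property and Zorn's lemma, every value of $f$ lies below an efficient point. Each $f_s$ is continuous and quasiconcave, hence weakly upper semicontinuous. Consequently,
$$x_j\in M(y_j),\ \ y_j\to y\quad\Longrightarrow\quad\text{every weak cluster point of }(x_j)\text{ lies in }M(y). \tag{11}$$

(i) Let efficient points $y_j$ converge to $y$. By (11), $y\in G$. Every $x\in M(y)$ is a limit of points $x_j\in M(y_j)$. Since $f(x_j)=y_j$, we get $f(x)=y$. Thus $y$ is efficient.

(ii) Suppose that $E(f(A),C)$ is the union of disjoint nonempty closed sets $F_1$ and $F_2$. The sets
$$A_i=\{x\in A:f(x)\leqslant z\text{ for some }z\in F_i\},\qquad i=1,2,$$
cover $A$. By efficiency, $A_2$ misses $f^{-1}(F_1)$ and $A_1$ misses $f^{-1}(F_2)$.

Each $A_i$ is closed. Indeed, let $x_j\to x$ and $f(x_j)\leqslant z_j\in F_i$. If $A$ is compact, then $(z_j)$ has a convergent subsequence. The same holds if $\dim Y<\infty$, because $(z_j)$ is bounded below and every $f_s$ is bounded above. The limit belongs to $F_i$ and lies above $f(x)$.

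The set $A_1$ is also open. Let $x_j\to x\in A_1$, and choose $e\in M(f(x))$ with $f(e)\in F_1$. There are $x_j'\in M(f(x_j))$ with $x_j'\to e$. Since $e\notin A_2$, eventually $x_j'\in A_1$, and then $x_j\in A_1$.

So $A_1$ is a nonempty proper subset of $A$ which is open and closed. This contradicts the convexity of $A$. Lemma 2.1 completes the proof of (ii).

(iii) Put $\mu(x)=\max\{f_s(x'):x'\in M(f(x))\}$. This function is lower semicontinuous because $M$ is. It is upper semicontinuous by (11) and the weak upper semicontinuity of $f_s$. The maximum is always attained at an efficient solution, and $\mu=f_s$ on $E(A,f,C)$. Hence $f_s(E(A,f,C))=\mu(A)$, which is an interval. ∎

**Remark 4.1.** By (iii), when $A$ is weakly compact, an efficient point set with two points has at least continuum many. Thus the additional points in Theorem 3.2(ii) cannot in general be omitted.

**Remark 4.2.** We have proved the compact case directly because the proof in [6] uses Lemma 2.4 of that paper. That lemma says that a continuous real-valued S-strictly quasiconcave function is strictly quasiconcave, and it can fail along the boundary of $A$. For example, let
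$$h(x_1,x_2)=x_1+\sqrt{x_1^2+4x_2}\qquad\text{on }A=[-1,1]\times[0,1].$$
The level set at $r$ is $A$ if $r\leqslant0$, and is cut out by $4x_2+2rx_1\geqslant r^2$ if $r>0$. Every point other than the maximiser $(1,1)$ is a limit of points with larger values, so the level set mapping is lower semicontinuous. But $h(-1,0)=h(0,0)<h(1,0)$. This also contradicts [6, Theorem 3.2]. Theorem 4.1 shows that the conclusion of [6, Theorem 4.2] is nevertheless correct in our setting.

The next lemma moves our examples into a prescribed objective space.

**Lemma 4.1.** *Let $\Sigma$ be a countable set with a distinguished element $*$, and let $g:A\to\ell^\infty(\Sigma)$ be continuous and S-strictly quasiconcave. If $\Sigma$ is finite, assume that $\dim Y\geqslant|\Sigma|$. If $\Sigma$ is infinite, assume that $\dim Y=\infty$ and that $g_k(x)\to g_*(x)$ along $\Sigma$ for each $x\in A$. Then there is a continuous S-strictly quasiconcave $f:A\to Y$ with the same efficient solutions as $g$ and an isometric efficient point set.*

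PROOF: The assumption on $Y=C(L)$ allows us to choose disjoint nonempty open sets $V_k\subset L$, $k\in\Sigma$. For $k\neq*$, take a continuous $\theta_k:L\to[0,1]$ which vanishes outside $V_k$ and attains the value 1. Put $\theta_*=1-\sum_{k\neq*}\theta_k$.

Let $\chi(\theta)=(1/\theta-2)^+$, with $\chi(0)=+\infty$. For $z\in g(A)$, define
$$(Tz)(s)=\min_{k\in\Sigma}\{z_k+\chi(\theta_k(s))\},\qquad s\in L.$$

For each $k\ne*$, the function
$$\min\{z_k+\chi(\theta_k),\ z_*+\chi(1-\theta_k)\}-z_*$$
is continuous on $L$ and vanishes outside $V_k$. Its absolute value is at most $|z_k-z_*|$, since one of the two values of $\chi$ is zero. These functions have a uniformly convergent sum, which is $Tz-z_*$. Hence $Tz\in Y$.

The map $T$ is increasing and 1-Lipschitz, and $(Tz)(s)=z_k$ wherever $\theta_k(s)=1$. It is therefore an isometry, and $Tz\leqslant Tz'$ if and only if $z\leqslant z'$. So $f=T\circ g$ is continuous and has the required efficient sets.

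Finally, $f(x)\geqslant y$ if and only if $g(x)\geqslant y^\sharp$, where
$$y^\sharp_k=\sup_{s\in L}\{y(s)-\chi(\theta_k(s))\}.$$
The map $y\mapsto y^\sharp$ is 1-Lipschitz from $Y$ to $\ell^\infty(\Sigma)$. Thus $f$ inherits S-strict quasiconcavity from $g$. ∎

Theorems 3.1, 3.3 and 4.1, together with Lemma 4.1, now give our main result.

**Theorem 4.2.** *Let $A$ be a closed convex subset of a Banach space, and let $Y$ be a Banach lattice with $\operatorname{int}C\neq\emptyset$. Assume that $\dim A\geqslant2$ and $\dim Y\geqslant2$.*

(i) *The set $E(f(A),C)$ is closed for every continuous S-strictly quasiconcave $f:A\to Y$ if and only if $A$ is weakly compact.*

(ii) *The set $E(A,f,C)$ is connected for every continuous S-strictly quasiconcave $f:A\to Y$ if and only if either $A$ is compact, or $A$ is weakly compact and $\dim Y<\infty$.*

PROOF: The conditions are sufficient by Theorem 4.1.

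Suppose that $A$ is not weakly compact. Theorem 3.3 and Lemma 4.1 give a function into $Y$ whose efficient point set is incomplete and disconnected. This set is not closed, and the efficient solution set is not connected.

It remains to treat a weakly compact, noncompact $A$ with $\dim Y=\infty$. Apply Theorem 3.1 with $I=\{1\}$ and the single cylinder $\{\varepsilon_1\}$. The efficient point set is the topological sum of a point and a half-open interval, so the efficient solution set is disconnected.

In this case $J$ is infinite, and Lemma 2.3(b) shows that $c_k\to\varepsilon_1$ and $r_k\to0$ along $J$. By (3) and Lemma 2.2(b),
$$g_k(x)\to-|\phi_1(x)-\varepsilon_1|=u_1(x)\qquad\text{for every }x\in A.$$
Lemma 4.1, with $u_1$ as the distinguished coordinate, transfers this example to $Y$. ∎

**Remark 4.3.** Let $A$ be the unit ball of a Banach space $X$ of dimension at least two. By Theorem 4.2, the connectedness theorem holds on $A$ for $Y=R^2$ exactly when $X$ is reflexive, and for $Y=C[0,1]$ exactly when $X$ is finite dimensional. We have not determined whether the counterexamples on weakly compact sets can be made concave while remaining S-strictly quasiconcave.
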